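# Private Linear Regression with Linked Data: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Paquette, and Kolaczyk gave two differentially private estimators for regression on imperfectly linked files. Their main theorem bounds the distance between a noisy gradient estimator and its non-private counterpart. We prove this bound from the triangle inequality and two elementary Gaussian integrals. The algorithm, tuning, and rate are unchanged, and the failure probability is at most $1/n+e^{-d}$. The proof uses no convergence theorem from optimization and no chi-square tail bound. It also avoids the claim that no response is truncated, which is false at the prescribed truncation level. The original proof assumes that the non-private estimator lies in the feasible ball. Our bound contains one term that vanishes under this assumption, and we show that the term cannot be omitted in general. We also prove the privacy guarantees, the total error bound, and a corrected bound for sufficient statistics perturbation.

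## Media Summary

An analyst who merges two files by name and address will mismatch some people. If the results must also protect privacy, random noise adds a second source of error. Recent work measured the combined effect on linear regression. This article gives a simpler justification of that result. Each step of the algorithm shrinks the existing error and adds a small new one, so the final error is controlled by an average of small terms. Mismatches only reorder the responses, so they do not change how much is lost when extreme responses are capped.

## 1. Introduction

Record linkage joins files that share no reliable identifier, and its mistakes bias any regression that ignores them. Differential privacy limits what a published regression can reveal about one person. Lin, Paquette, and Kolaczyk (2024), henceforth LPK, treated the two issues together in the fixed-design model

$$
y=X\beta+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),\qquad X\in\mathbb R^{n\times d}, \tag{1.1}
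$$

where the analyst sees only a random rearrangement $z$ of $y$. They privatized the estimator $\hat\beta^{\rm RL}$ of Lahiri and Larsen (2005) by noisy gradient descent (NGD) and by sufficient statistics perturbation (SSP). Their main result, Theorem 4.4, is the high-probability NGD bound

$$
\|\hat\beta^{\rm priv}-\hat\beta^{\rm RL}\|^2\le\frac1n+O\!\left(\frac{\sigma^2d^3\ln^2n\,\ln(1/\delta)}{n^2\epsilon^2}\right). \tag{1.2}
$$

Their proof follows the squared error and needs four auxiliary results: smoothness and strong convexity of the loss, a convergence theorem for projected gradient descent, a Young inequality with a tuned parameter, and a tail bound for weighted chi-square sums.

We follow the error without squaring it. One application of the triangle inequality gives a scalar recursion. Its solution involves two random quantities: a weighted average of Gaussian norms, and the total amount removed from the responses by truncation. Each has an exponential moment that can be bounded in one line. The entire proof of (1.2) consists of Lemmas A.1 and A.2 and the recursion (A.2).

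Two steps of the original argument also need attention.

* **Truncation.** LPK work on the event that no response is truncated. The probability of this event can tend to zero. We prove that (1.2) nevertheless holds at their truncation level. Their SSP bound, Theorem 4.5, does not. It needs either the term $1/n$ or a slightly higher level.
* **Feasibility.** LPK take $\hat\beta^{\rm RL}$ to lie in the feasible ball without loss of generality. We obtain exactly (1.2) under this convention and give the extra term that appears without it. The convention is a real hypothesis, since (1.2) can otherwise fail with probability tending to one.

Section 2 sets up the problem and reviews earlier work. Section 3 recalls the algorithms, and Section 4 states the results. Section 5 gives the examples behind the two points above, and Section 6 concludes. The proofs are in the appendix.

## 2. Preliminaries

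We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max(t,0)$. The map $\Pi_C$ is the projection onto the centered Euclidean ball of radius $C$. It is 1-Lipschitz.

### 2.1. Linear Regression with Record Linkage

The linked response is $z=Py$, where $P$ is a random permutation matrix independent of $\xi$. The analyst knows the matching probability matrix $Q=\mathbb EP$, which is doubly stochastic. Put

$$
W=QX,\qquad G=W^\top W,\qquad \hat\beta^{\rm RL}=G^{-1}W^\top z .
$$

Since $\mathbb Ez=W\beta$, this estimator is unbiased. Its covariance is $\Sigma^{\rm RL}=G^{-1}W^\top\operatorname{Var}(z)WG^{-1}$, so $\mathbb E\|\hat\beta^{\rm RL}-\beta\|^2=\operatorname{tr}\Sigma^{\rm RL}$.

### 2.2. Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if

$$
\mathbb P(\mathcal A(D)\in\mathcal O)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in\mathcal O)+\delta
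$$

for all neighboring inputs $D,D'$ and all measurable sets $\mathcal O$. We use the neighboring relation from LPK's proof. For neighbors $(X,z,Q)$ and $(X',z',Q')$, the designs differ in at most one row and the linked responses differ in at most one entry. The matrices $Q,Q'$ may differ in many entries, subject to (A2) below.

The sensitivity of a vector statistic is the largest Euclidean distance between its values on neighbors. Data-independent processing preserves DP. The following facts are used only for the privacy theorem.

**Proposition 2.1 (Gaussian mechanisms).** Let $0<\delta<1$, and add independent $\mathcal N(0,\omega^2)$ noise to each coordinate of a statistic with sensitivity at most $s$.

1. If $0<\epsilon<1$ and $\omega=s\sqrt{2\ln(1.25/\delta)}/\epsilon$, the release is $(\epsilon,\delta)$-DP (Dwork & Roth, 2014).
2. Any $T$ such releases, chosen adaptively, are jointly $(\tau+2\sqrt{\tau\ln(1/\delta)},\delta)$-DP, where $\tau=Ts^2/(2\omega^2)$ (Bun & Steinke, 2016).

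### 2.3. Related Work

LPK's argument is the only earlier proof of (1.2) known to us. It adapts the analysis of Cai et al. (2021), from which it imports the chi-square bound, and it takes its convergence theorem from Bubeck (2015). Brown et al. (2024) solve the private gradient recursion exactly, but their iteration has no projection and their accuracy proof requires that no gradient be clipped. Chang et al. (2026) balance bias against privacy noise for a different estimator, based on the Huber loss.

Our individual tools are standard. The unsquared recursion for inexact gradient steps appears in Schmidt et al. (2011, Proposition 3). Altschuler and Talwar (2022) combine contraction, exponential moments, and Jensen's inequality to study the Langevin algorithm. Lemma A.1 is the usual convexity argument behind the triangle inequality for sub-Gaussian norms. For SSP we use a textbook net argument (Vershynin, 2018, Chapter 4) and the perturbed normal equations, as do Wang (2018) and Harini and Tandon (2026). Our sensitivity calculation condenses LPK's. What we add is the combination of these tools into a complete proof, including the treatment of truncation at LPK's level, and the examples of Section 5.

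## 3. Differentially Private Algorithms

Both of LPK's algorithms truncate the responses at a level $R$. Write $z_i^*=\Pi_R(z_i)$ and $h=W^\top z^*$. Each algorithm sees the data only through $(G,h)$.

### 3.1. Post-RL Noisy Gradient Descent

Fix a step size $\eta$, a radius $C$, a noise factor $B$, and a starting point with $\|\beta^0\|\le C$. For $0\le t<T$, compute

$$
\beta^{t+1}=\Pi_C\!\left(\beta^t-\frac\eta n(G\beta^t-h)+u_t\right), \tag{3.1}
$$

where the $u_t$ are independent $\mathcal N(0,\omega^2I_d)$ vectors and $\omega=2\eta B\sqrt{T\ln(1/\delta)}/(n\epsilon)$. The output is $\hat\beta^{\rm priv}=\beta^T$.

### 3.2. Post-RL Sufficient Statistics Perturbation

Here $\omega=B\sqrt{2\ln(1.25/\delta)}/\epsilon$. Draw the entries of $u\in\mathbb R^d$, and the entries on and above the diagonal of a symmetric matrix $U$, independently from $\mathcal N(0,\omega^2)$. The output is

$$
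\hat\beta^{\rm priv}=(G+U)^{-1}(h+u). \tag{3.2}
$$

LPK redraw the noise when $G+U$ is singular. In exact arithmetic this has probability zero.

## 4. Theoretical Results

We use LPK's four assumptions.

* **(A1)** Every row of $X$ has norm at most $c_x$.
* **(A2)** For neighboring inputs, $\sum_{i,j}|q_{ij}-q'_{ij}|\le M$.
* **(A3)** $\|\beta\|\le c_0$.
* **(A4)** All eigenvalues of $dG/n$ lie in $(1/L,L)$, where $L>1$.

The rows of $W$ are convex combinations of the rows of $X$, so they also have norm at most $c_x$.

### 4.1. Privacy Guarantees

**Theorem 1 (Privacy; LPK, Theorem 4.1).** Assume (A1) and (A2).

1. For $\epsilon\le8\ln(1/\delta)/(2+\sqrt2)$, NGD is $(\epsilon,\delta)$-DP with $B=Rc_x(M+4)+2Cc_x^2(M+2)$.
2. For $\epsilon<1$, SSP is $(\epsilon,\delta)$-DP with $B=Rc_x(M+4)+2\max\{c_x^2(M+2),R^2\}$.

The ranges of $\epsilon$ are those of the noise calibrations that LPK adopt in their Lemmas 2.2 and 2.3.

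### 4.2. Finite-Sample Error Bounds

Throughout, $n\ge3$, $c_0^2n>1$, and $\delta\le1/n$. These conditions hold for large $n$ in LPK's regime $\delta=o(1/n)$. Constants in $O(\cdot)$ depend only on $c_0,c_x,L,M$, a lower bound $\sigma_0>0$ for $\sigma$, and an upper bound for $\epsilon$. Define

$$
\gamma=\frac{\sigma d^{3/2}\ln n\sqrt{\ln(1/\delta)}}{n\epsilon},\qquad
\Delta=\big(\|\hat\beta^{\rm RL}\|-c_0\big)_+ .
$$

Thus $\gamma^2$ is the privacy term in (1.2), and LPK's feasibility convention is $\Delta=0$.

**Theorem 2 (Post-RL NGD; LPK, Theorem 4.4).** Assume (A1)–(A4). Run NGD with

$$
\eta=d/L,\quad T=\lceil L^2\ln(c_0^2n)\rceil,\quad C=c_0,\quad \beta^0=0,\quad R=\sigma\sqrt{2\ln n},
$$

and with $B$ as in Theorem 1. With probability at least $1-1/n-e^{-d}$,

$$
\|\hat\beta^{\rm priv}-\hat\beta^{\rm RL}\|^2\le\frac1n+O(\gamma^2)+3L^4\Delta^2 .
$$

In particular, on this event (1.2) holds whenever $\|\hat\beta^{\rm RL}\|\le c_0$.

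No relation between $d$ and $n$ is required, and the three unspecified constants in LPK's probability bound all equal 1. On the same event, the proof gives a bound with no hidden constants, valid for all $\sigma,\epsilon>0$:

$$
\|\hat\beta^{\rm priv}-\hat\beta^{\rm RL}\|\le\frac1{c_0n}+\frac{Lc_x\sigma d}{n}\Big(2e^{c_0c_x\sqrt{2\ln n}/\sigma}+\ln n\Big)+3L^2\omega\sqrt d+L^2\Delta .
$$

**Remark 4.1.** If $\|\beta\|<c_0$, Markov's inequality gives $\mathbb P(\Delta>0)\le\operatorname{tr}\Sigma^{\rm RL}/(c_0-\|\beta\|)^2$. So if the gap $c_0-\|\beta\|$ is fixed and $\operatorname{tr}\Sigma^{\rm RL}=O(n^{-c})$ for some $c>0$, LPK's statement follows exactly as printed.

**Theorem 3 (Post-RL SSP; corrected form of LPK, Theorem 4.5).** Assume (A1)–(A4). Run SSP with $R=\sigma\sqrt{2\ln n}$ and $B$ as in Theorem 1, and suppose that $20L\omega d^{3/2}\le n$. On an event $\mathcal E$ of probability at least $1-1/n-e^{-d}$,

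$$
\|\hat\beta^{\rm priv}-\hat\beta^{\rm RL}\|^2\le\frac1n+O\big(\sigma^2\gamma^2(1+\Delta)^2\big).
$$

With $R=c_0c_x+\sigma\sqrt{2\ln n}$ instead, the same statement holds without the term $1/n$.

LPK's proof also relies on the sample size condition, in the form $\omega d^{3/2}/n\to0$, and it treats $\|\hat\beta^{\rm RL}\|$ as bounded.

The bounds on the total error need no feasibility convention.

**Corollary 4 (Total error; LPK, Corollary 4.1).**

1. In the setting of Theorem 2, $\ \mathbb E\|\hat\beta^{\rm priv}-\beta\|^2=O(\operatorname{tr}\Sigma^{\rm RL}+\gamma^2)$.
2. In the setting of Theorem 3, $\ \mathbb E\big[\|\hat\beta^{\rm priv}-\beta\|^2\mathbf 1_{\mathcal E}\big]=O(\operatorname{tr}\Sigma^{\rm RL}+\sigma^2\gamma^2)$.

## 5. Examples

These examples explain where our statements differ from the printed ones. The proofs do not depend on them. We take $\sigma=1$, $\epsilon=1/2$, and $\delta=n^{-2}$. The matrix $Q$ is fixed, so (A2) holds with $M=0$.

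### 5.1. Feasibility Is Not Automatic

Let $d=2$, and let the rows of $X$ consist of $n/4$ copies of each of $(\pm1,0)$ and $(0,\pm1)$. Let $J$ be the rotation by a right angle, and choose a permutation matrix $P_0$ with $P_0X=XJ$. Let $P$ equal $I$ or $P_0$ with equal probability.

Then $W=XA$ with $A=(I+J)/2$. Since $A^\top A=I/2$, we have $G=nI/4$, and (A4) holds with $L=3$. Up to an $\mathcal N(0,4I/n)$ error, $\hat\beta^{\rm RL}$ equals $A^{-1}\beta$ or $A^{-1}J\beta$. Both vectors have norm $\sqrt2\|\beta\|$.

Take $\|\beta\|=1$ and $c_0=1.2$. The NGD output has norm at most $1.2$, so its distance from $\hat\beta^{\rm RL}$ exceeds $0.2$ with probability tending to one. The right side of (1.2) tends to zero.

The same failure occurs under perfect linkage if the dimension grows. Take $\beta=0$, $n=k^5$, and $d=k^3$, with each standard basis vector appearing $k^2$ times as a row of $X$. Then $\|\hat\beta^{\rm RL}\|^2\sim k^{-2}\chi^2_{k^3}$ tends to infinity in probability, while $\gamma^2=O(k^{-1}\ln^3k)$.

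### 5.2. Truncation Occurs and Affects SSP

Let $d=1$, $x_i=1$, $Q=I$, $\beta=1$, $c_0=2$, and $R=r=\sqrt{2\ln n}$. The number of responses above $r+1/2$ is binomial, with mean

$$
n\,\mathbb P(\xi_1>r-1/2)\asymp e^{r/2}/r\longrightarrow\infty .
$$

By Chebyshev's inequality, it exceeds half its mean with probability tending to one. In particular, the probability of no truncation tends to zero.

The probability that some response is below $-r$ is at most $ne^{-(r+1)^2/2}\to0$. Hence, with probability tending to one, $b=\sum_i(z_i^*-z_i)$ satisfies $|b|\ge c\,e^{r/2}/r$ for a constant $c>0$. For SSP,

$$
(n+U)(\hat\beta^{\rm priv}-\hat\beta^{\rm RL})=b+u-U\hat\beta^{\rm RL},
$$

and $u$, $U$, and $U\hat\beta^{\rm RL}$ are all $O_{\mathbb P}(r^3)$. The error is therefore at least of order $e^{r/2}/(rn)$ with probability tending to one. Theorem 4.5 of LPK would make it $O(r^3/n)$, which is of smaller order.

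## 6. Discussion

The proof of Theorem 2 uses little about linkage beyond (A4). Averaging rows preserves their norm bound, and permuting responses preserves the amount removed by truncation. The theorem therefore allows arbitrary dependence among the mismatches.

The term $1/n$ in (1.2) also acquires a different meaning. LPK attribute it to stopping after $T$ steps, but that squared error is only $O(n^{-2})$. In our proof the term absorbs the truncation bias, which is why SSP needs such a term too.

Two limitations remain. We have not revisited LPK's variance formulas. Also, like their privacy proof, ours compares linked responses that differ in one entry. A linkage procedure that reassigns many responses after one record changes would need a further stability assumption.

## Appendix A. Proofs

Write $\hat\beta=\hat\beta^{\rm RL}$, $\mu=c_0c_x$, and $r=\sqrt{2\ln n}\ge1$. Because $z$ is a permutation of $y$, the total amount truncated is

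$$
S:=\sum_i|z_i-z_i^*|=\sum_i(|y_i|-R)_+ ,
$$

a sum of independent variables. Because the rows of $W$ have norm at most $c_x$,

$$
h=G\hat\beta+b,\qquad b:=W^\top(z^*-z),\qquad\|b\|\le c_xS. \tag{A.1}
$$

Our conventions imply that $d^{3/2}/n$ and $\sigma d\ln n/n$ are both $O(\gamma)$.

### A.1. Lemmas

**Lemma A.1 (Noise).** Let $V=\sum_ka_k\|g_k\|$ be a finite sum, where $g_k\sim\mathcal N(0,I_d)$, $a_k\ge0$, and $\sum_ka_k\le1$. Then $\mathbb EV^2\le d$ and $\mathbb P(V>3\sqrt d)\le e^{-3d/2}$.

*Proof.* Increasing a weight only increases $V$, so assume that the weights sum to one. Convexity of $t^2$ and of $e^{t^2/4}$ gives $\mathbb EV^2\le d$ and

$$
\mathbb Ee^{V^2/4}\le\sum_ka_k\,\mathbb Ee^{\|g_k\|^2/4}=2^{d/2}.
$$

Markov's inequality bounds the probability by $2^{d/2}e^{-9d/4}\le e^{-3d/2}$. ∎

**Lemma A.2 (Truncation).** Let $K>0$ be a constant. If $R=\sigma r$, then with probability at least $1-1/n$,

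$$
\frac{KdS}{n}\le\frac1{2\sqrt n}+O(\gamma).
$$

If $R=\mu+\sigma r$, the same holds without the term $1/(2\sqrt n)$.

*Proof.* Let $R=\sigma r$. Put $t_i=(|y_i|-R)/\sigma$ and $N=2e^{r\mu/\sigma}$. Since $|y_i|\le\mu+|\xi_i|$,

$$
\mathbb Ee^{rt_i}\le e^{r\mu/\sigma-r^2}\cdot2e^{r^2/2}=N/n .
$$

Independence and the inequality $e^{t_+}\le1+e^{rt}$ give

$$
\mathbb Ee^{S/\sigma}\le(1+N/n)^n\le e^N .
$$

By Markov's inequality, $S\le\sigma(N+\ln n)$ with probability at least $1-1/n$.

It remains to compare rates. From $e^x\le1+xe^x$ we get $\sigma N\le2\sigma+2r\mu e^{r\mu/\sigma_0}=2\sigma+O(n^{1/6})$. Hence $KdS/n\le K'dn^{-5/6}+O(\gamma)$ for a constant $K'$. If $K'dn^{-5/6}\le1/(2\sqrt n)$, we are done. Otherwise $n^{1/6}<\sqrt{2K'd}$, and so $K'dn^{-5/6}=O(d^{3/2}/n)=O(\gamma)$.

For $R=\mu+\sigma r$, the same calculation holds with $N=2$. It gives $dS/n\le\sigma d(2+\ln n)/n=O(\gamma)$. ∎

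### A.2. Proofs

**Proof of Theorem 1.** For a matrix $Y$ with rows $Y_i$, put $|Y|=\sum_i\|Y_i\|$. We have $W-W'=(Q-Q')X+Q'(X-X')$, and the columns of $Q'$ sum to one. Therefore $|W-W'|\le c_x(M+2)$.

Next, expand $W^\top Y-W'^\top Y'=(W-W')^\top Y+W'^\top(Y-Y')$ into outer products of rows. This gives

$$
\|W^\top Y-W'^\top Y'\|_F\le c_x(M+2)\max_i\|Y_i\|+c_x|Y-Y'| .
$$

The choices $(Y,Y')=(W,W')$ and $(Y,Y')=(z^*,z'^*)$ yield

$$
\|G-G'\|_F\le2c_x^2(M+2),\qquad\|h-h'\|\le Rc_x(M+4).
$$

For SSP, the vector consisting of $h$ and the upper triangle of $G$ thus has sensitivity at most $B$. Proposition 2.1(1) applies.

For NGD, fix $\beta^t$, whose norm is at most $C$. The statistic $(\eta/n)(G\beta^t-h)$ has sensitivity at most $\eta B/n$. Proposition 2.1(2) applies with $\tau=\epsilon^2/(8\ln(1/\delta))$. The resulting privacy parameter is $\tau+\epsilon/\sqrt2$, which is at most $\epsilon$ in the stated range. ∎

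**Proof of Theorem 2.** Put $\rho=1-L^{-2}$. By (A4), $\|I-\eta G/n\|\le\rho$. By (A.1), the point being projected in (3.1) is

$$
\hat\beta+\Big(I-\frac\eta nG\Big)(\beta^t-\hat\beta)+\frac\eta n\,b+u_t .
$$

The projection is 1-Lipschitz and moves $\hat\beta$ by exactly $\Delta$. Therefore

$$
\|\beta^{t+1}-\hat\beta\|\le\rho\|\beta^t-\hat\beta\|+\frac{\eta c_xS}{n}+\|u_t\|+\Delta . \tag{A.2}
$$

Iterate from $\|\beta^0-\hat\beta\|\le c_0+\Delta$. Since $\rho^T\le e^{-T/L^2}\le1/(c_0^2n)$ and $\sum_{k\ge0}\rho^k=L^2$, we obtain

$$
\|\beta^T-\hat\beta\|\le\frac1{c_0n}+\frac{Lc_xdS}{n}+L^2\omega V+L^2\Delta,
\qquad V=\sum_{t=0}^{T-1}(1-\rho)\rho^{T-1-t}\,\frac{\|u_t\|}{\omega}. \tag{A.3}
$$

The first term is $O(\gamma)$. By Lemma A.2, the second is at most $1/(2\sqrt n)+O(\gamma)$, except with probability $1/n$. By Lemma A.1, the third is at most $3L^2\omega\sqrt d$, except with probability $e^{-d}$. Finally, $\omega\sqrt d=O(\gamma)$, because $\eta=d/L$, $B=O(\sigma\sqrt{\ln n})$, and $T=O(\ln n)$. Thus

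$$
\|\beta^T-\hat\beta\|\le\frac1{2\sqrt n}+O(\gamma)+L^2\Delta .
$$

The square of a sum of three numbers is at most three times the sum of their squares, which proves the theorem. ∎

**Proof of Theorem 3.** Take a maximal $1/4$-separated subset $\mathcal V$ of the unit sphere. Comparing volumes shows that it has at most $9^d$ points. The function $v\mapsto v^\top Uv$ is $2\|U\|$-Lipschitz on the sphere, so $\|U\|\le2\max_{v\in\mathcal V}|v^\top Uv|$. Each $v^\top Uv$ is a centered Gaussian with variance at most $2\omega^2$. Hence

$$
\mathbb P\big(\|U\|>10\omega\sqrt d\big)\le2\cdot9^de^{-25d/4}\le e^{-3d}.
$$

Lemma A.1 gives $\mathbb P(\|u\|>3\omega\sqrt d)\le e^{-3d/2}$. These two probabilities sum to less than $e^{-d}$.

Outside the two exceptional events, (A4) and the sample size condition give $\lambda_{\min}(G+U)\ge n/(2Ld)$. By (3.2) and (A.1), $(G+U)(\hat\beta^{\rm priv}-\hat\beta)=b+u-U\hat\beta$. Therefore

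$$
\|\hat\beta^{\rm priv}-\hat\beta\|\le\frac{2Lc_xdS}{n}+\frac{2L\omega d^{3/2}}{n}\,(3+10c_0+10\Delta). \tag{A.4}
$$

For either choice of $R$ we have $B=O(\sigma^2\ln n)$, so $\omega d^{3/2}/n=O(\sigma\gamma)$. Apply Lemma A.2 to the first term, note that $\gamma=O(\sigma\gamma)$, and square. ∎

**Proof of Corollary 4.** By (A3), $\Delta\le\|\hat\beta-\beta\|$, so $\mathbb E\Delta^2\le\operatorname{tr}\Sigma^{\rm RL}$. Also $\operatorname{Var}(z)\succeq\mathbb E\operatorname{Var}(z\mid P)=\sigma^2I$, which gives

$$
\operatorname{tr}\Sigma^{\rm RL}\ge\sigma^2\operatorname{tr}G^{-1}\ge\frac{\sigma^2d^2}{Ln}. \tag{A.5}
$$

For part 1, the bound $\mathbb Ee^{S/\sigma}\le e^N$ from the proof of Lemma A.2 gives $\mathbb P(S/\sigma>N+s)\le e^{-s}$ for all $s\ge0$. Hence $\mathbb ES^2\le\sigma^2(N+2)^2=O(\sigma^2n)$. By (A.5), $\mathbb E(dS/n)^2=O(\operatorname{tr}\Sigma^{\rm RL})$. Lemma A.1 gives $\omega^2\,\mathbb EV^2=O(\gamma^2)$. Now add $\|\hat\beta-\beta\|$ to (A.3), square, and take expectations.

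For part 2, the coefficient of $\Delta$ in (A.4) is at most one. On $\mathcal E$ we therefore have

$$
\|\hat\beta^{\rm priv}-\beta\|\le\frac1{2\sqrt n}+O(\sigma\gamma)+2\|\hat\beta-\beta\| .
$$

Square, integrate over $\mathcal E$, and absorb $1/n$ using (A.5). ∎
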